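# Ties in boosting for ranking: which convex losses boost, and which selection rules converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary weak ranker ties many of the pairs it is asked to order. RankBoost+ responds by minimizing a convex loss that charges for ties, so that the loss orders weak rankers as the rank loss does. We prove two characterizations that show where such a charge belongs.

The first covers all nonnegative convex pair losses that meet natural invariance conditions and the usual calibration condition. Either the loss is a nonincreasing function of the margin, or for every $\varepsilon>0$ there is a perfectly rankable sample on which all its near-minimizers have rank loss at least $1/2-\varepsilon$. RankBoost+ falls in the second case.

The second keeps the exponential loss and selects the ranker that maximizes $|G|\psi(|G|/H)$, where $G$ is the edge, $H$ is the untied weight, and $\psi$ is positive and nondecreasing. With the standard RankBoost step, this converges on every distribution and class of binary rankers if and only if $\int_0^1\psi(x)\,dx/x=\infty$. Selection by rank loss passes this test. The Schapire–Singer criterion and the unregularized Newton gain do not. On one countable instance, each stays near or above the error of random guessing forever, under every step rule that does not overshoot the line minimum.

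**Keywords** Ranking · Boosting · Convex surrogates · Ties · Convergence

## 1 Introduction

Suppose a search engine is told, for many pairs of documents, which of the two a user preferred, and must learn a score that reproduces those preferences. RankBoost (Freund et al. 2003) builds the score as a weighted sum of weak rankers. These are often yes-or-no tests, such as whether the query occurs in the title. Such a test can order a pair correctly, reverse it, or tie it.

The rank loss used for evaluation counts a tie as half an error. The exponential loss that RankBoost minimizes treats ties more leniently, so the two can disagree about which weak ranker is better. Connamacher et al. (2020) argued that they should agree. They designed a convex loss for which they do, and called the resulting coordinate descent algorithm RankBoost+. Their loss is unusual because it is not a function of the margin.

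This leaves two questions. Can a loss of this kind still turn weak rankers into a strong one? And does the disagreement that it removes do any harm?

In this paper we answer both. Theorem 1 identifies the losses that boost within a broad class of convex losses: they are exactly the nonincreasing functions of the margin. Every other loss in the class, including that of RankBoost+, can do essentially no better than guessing on noise-free data. Theorem 2 shows that no loss in the class both orders weak rankers by rank loss and boosts under greedy coordinate descent.

Theorem 3 shows that the disagreement nevertheless matters. For the exponential loss and a family of scale-invariant selection rules, it determines exactly how far selection may depart from the rank loss before convergence fails on some distribution. Two standard rules depart too far, and smaller steps do not rescue them.

Section 2 reviews the algorithms. Section 3 treats losses and Sect. 4 treats selection rules. The proofs are in the appendix.

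## 2 RankBoost and RankBoost+

Write a critical pair as $z=(x,x')$, with $x'$ preferred. A binary weak ranker $h:\mathscr X\to\{0,1\}$ casts the *vote* $m_h(z)=h(x')-h(x)\in\{-1,0,1\}$. Any table of votes can be realized by giving each pair two instances of its own, so we describe examples by their votes. For the same reason, our results also apply to classification with abstaining weak hypotheses.

An *ensemble* $\eta$ gives real weights to finitely many rankers, and its *margin* on $z$ is $\langle\eta,m(z)\rangle$. For a distribution $P$ on pairs, the rank loss and the exponential loss are

$$R_2(\eta)=P(\langle\eta,m\rangle<0)+\tfrac12P(\langle\eta,m\rangle=0),\qquad E_1(\eta)=\mathbb E\,e^{-\langle\eta,m\rangle}.$$

A *sample* is a finite multiset of pairs with the uniform distribution. It is *separable* if some ensemble has positive margin on every pair. By the minimax theorem, this is equivalent to the weak learning assumption.

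### 2.1 Three variants

The *weight* of a pair is its contribution to $E_1(\eta)$. For a ranker $h$, let $W^+$ and $W^-$ be the total weights of the pairs on which it votes $+1$ and $-1$. Put

$$G=W^+-W^-,\qquad H=W^++W^-,\qquad \alpha^*=\tfrac12\ln(W^+/W^-).$$

Under the normalized weights, $h$ has rank loss $\frac12(1-G/E_1)$. So, allowing complements, maximizing $|G|$ means selecting by rank loss.

We use the names of Connamacher et al. (2020). Both Rb-D and Rb-C maximize $|G|$. Rb-D adds the exact line search step $\alpha^*$ to the selected weight, and Rb-C adds $\operatorname{artanh}(G/E_1)$. RankBoost+ runs coordinate descent, with the steepest coordinate and exact line search, on

$$F_2(\eta)=\mathbb E\Big[e^{-\langle\eta,m\rangle}\prod_{h:\,m_h=0}\cosh\eta_h\Big].$$

### 2.2 Two places to pay for a tie

An exact step lowers $E_1$ by $(\sqrt{W^+}-\sqrt{W^-})^2$. Among rankers of equal rank loss, this quantity favors those with more ties. One can remove the preference by changing the loss, as RankBoost+ does. One can also keep the loss and disregard the preference when selecting, as Rb-C does. We consider these options in turn.

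## 3 Paying for ties in the loss

### 3.1 Admissible losses

A *pair loss* assigns a real number $\ell(\eta;m)$ to every $\eta\in\mathbb R^N$ and $m\in\{-1,0,1\}^N$, for every $N$. We write $L(\eta)=\mathbb E\,\ell(\eta;m)$. The loss is *admissible* if the following hold.

- **(A1)** It is nonnegative and convex in $\eta$.
- **(A2)** It is unchanged by permuting the rankers, by deleting a ranker of weight zero, and by replacing $(\eta_h,m_h)$ with $(-\eta_h,-m_h)$.
- **(A3)** The one-ranker loss $\varphi(\alpha)=\ell(\alpha;+1)$ is differentiable at $0$, with $\varphi'(0)=-\kappa<0$.

The last operation in (A2) rewrites a ranker in terms of its complement. Condition (A3) is the calibration condition of Bartlett et al. (2006).

We call $\ell$ a *margin loss* if $\ell(\eta;m)=\varphi(\langle\eta,m\rangle)$. The exponential, logistic and hinge losses are admissible margin losses. The loss $F_2$ is admissible but is not a margin loss.

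### 3.2 Which losses boost?

**Theorem 1** *Let $\ell$ be admissible.*

*(a) If $\ell$ is a nonincreasing margin loss, then on every separable sample*

$$R_2(\eta)\le\frac{L(\eta)-\inf L}{\varphi(0)-\inf\varphi}.$$

*(b) Otherwise, for every $\varepsilon>0$ there are a separable sample and a number $\theta$ such that some single weighted ranker has loss below $\theta$, and every ensemble with $L(\eta)\le\theta$ has $R_2(\eta)\ge\frac12-\varepsilon$.*

Part (a) is standard. Part (b) says that there are no other ways to boost and no intermediate cases.

Earlier studies of which potentials boost (Duffy and Helmbold 1999), and of their failure under noise (Long and Servedio 2010), assume a margin loss from the outset. Theorem 1 derives that form. Helmbold and Long (2015) exhibit failures for one particular convex criterion outside that form, namely dropout.

### 3.3 Losses that order weak rankers correctly

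Say that $\ell$ has the *ordering property* if, on every sample,

$$R_2(h)<R_2(h')<\tfrac12\quad\Longrightarrow\quad\inf_\alpha L(\alpha h)\le\inf_\alpha L(\alpha h').$$

Corollary 1 of Connamacher et al. (2020) establishes this for $F_2$.

A *greedy run* starts at $0$, moves in its first round to a single weighted ranker of least loss, and then changes one weight per round without increasing the loss. RankBoost+ produces a greedy run.

**Theorem 2** *Let $\ell$ be admissible.*

*(a) If $\ell$ is a nonincreasing margin loss, it has the ordering property exactly when it is a hinge, meaning that for some $\alpha_0>0$,*

$$\varphi(z)=\inf\varphi+\kappa\max(\alpha_0-z,0)\qquad\text{for all }z\ge-\alpha_0.$$

*(b) If $\ell$ has the ordering property, then for every $\varepsilon>0$ there is a separable sample on which every greedy run has $R_2\ge\frac12-\varepsilon$ in every round.*

Part (a) is closely related to the characterization, by Nguyen et al. (2009), of the margin losses that order quantizers as the zero-one loss does.

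In particular, RankBoost+ can fail under the weak learning assumption. This is consistent with the exponential bound in Theorem 2 of Connamacher et al. (2020). That bound needs the partial derivatives of $\ln F_2$ along the selected rankers to stay away from zero, and weak learning does not ensure this.

## 4 Paying for ties in the selection rule

### 4.1 Selection rules

We now keep the loss $E_1$. Let $\psi:(0,1]\to(0,1]$ be nondecreasing. The *score* of a ranker is $|G|\psi(|G|/H)$, or $0$ if $G=0$. A *$\psi$-run* starts at $\eta_0=0$ and in each round changes the weight of a ranker of maximum score. We assume that the maximum is attained, as it is in our examples.

| Selection rule | Score | $\psi(x)$ |
|---|---|---|
| Rank loss | $\lvert G\rvert$ | $1$ |
| Smallest normalizer $Z$ (Schapire and Singer 1999) | $(\sqrt{W^+}-\sqrt{W^-})^2$ | $x/(1+\sqrt{1-x^2})$ |
| Unregularized Newton gain | $G^2/H$ | $x$ |

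A step is *cautious* if it is finite and lies between $0$ and $\alpha^*$. The Rb-C step, the Newton step $G/H$ and exact line search are cautious whenever they are finite. They remain so under any shrinkage or cap.

### 4.2 Which rules converge?

**Theorem 3**

*(a) Suppose $\int_0^1\psi(x)\,dx/x=\infty$. Consider a $\psi$-run that uses the Rb-C step, or any cautious steps with $\nu|G|\le|\alpha|\le A$ for constants $\nu,A>0$. Then $E_1(\eta_t)\to\inf E_1$, for every distribution and every class of binary rankers.*

*(b) Suppose the integral is finite. For every $\varepsilon>0$ there are a countably supported distribution and a countable class of binary rankers such that some ensemble has $R_2\le E_1\le\varepsilon$, but every $\psi$-run with cautious steps satisfies*

$$E_1(\eta_t)\ge1-\varepsilon\quad\text{and}\quad R_2(\eta_t)\ge\tfrac12-\varepsilon\qquad\text{for all }t.$$

The last two rules in the table fall under (b). The instance is fixed before the step sizes are chosen. Truncating it gives a finite version.

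**Corollary 1** *In the setting of Theorem 3(b), there are constants $B,c'>0$, depending only on $\psi$ and $\varepsilon$, with the following property. For arbitrarily large $N$, some finitely supported distribution with $N$ rankers admits an ensemble with $\|\eta\|_1\le B$ and $E_1\le\varepsilon$, while every cautious $\psi$-run has $R_2\ge\frac12-\varepsilon$ for its first $c'N^{1/3}$ rounds.*

In the construction, the useful rankers have small edges and tie almost nothing. The rule passes over them in favor of rankers with still smaller edges that tie almost everything. The weights given to those rankers then block the useful ones. By the time undoing them would pay, they too tie less of the weight, and a further stage of rankers blocks them in turn.

For selection by $|G|$ with the Rb-C step, Mukherjee et al. (2013) show that on any sample $13B^6\varepsilon^{-5}$ rounds bring the loss within $\varepsilon$ of that of any ensemble of norm $B$. Our proof of (a) adapts their argument, and Corollary 1 rules out any such bound for the rules in (b). Zhang and Yu (2005) prove convergence when the ranker and the step are optimized jointly over a suitably shrinking range of steps. Theorem 3(b) shows that selecting by the full gain and shrinking afterwards can fail.

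The integral test resembles the criterion $\sum t_k/k=\infty$ for weak greedy approximation in Hilbert space with monotone tolerances $t_k$ (Livshits and Temlyakov 2001). There an adversary may make any selection within the tolerance. Here every selection exactly maximizes a fixed score.

### 4.3 Why is Rb-C sound?

Rb-C minimizes a nonincreasing margin loss, as Theorem 1 requires. It selects by rank loss, which passes the test of Theorem 3. So the principle that weak rankers should be compared by rank loss has a rigorous justification when it is applied to selection.

The same reasoning gives a role to the regularizer in the gain $G^2/(H+\lambda)$ of Chen and Guestrin (2016). For fixed $\lambda>0$, its maximizer has $|G|\ge\sqrt{\lambda/(1+\lambda)}\,\sup|G|$, and the proof of Theorem 3(a) applies. For $\lambda=0$, part (b) applies.

## 5 Conclusion

We characterized the admissible convex losses that boost, and the rules $|G|\psi(|G|/H)$ that always minimize the exponential loss. The loss must ignore tied rankers. The selection rule may favor ties only to the extent allowed by the integral test.

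These are worst-case results, and they do not dispute the reported empirical performance of RankBoost+. Our examples use general pair distributions and specially built ranker classes. We leave open what happens for complete bipartite feedback, and whether Theorem 3(b) holds for decision stumps in a fixed dimension.

## A Proofs for Section 3

By (A2), we can write an admissible loss as $\Phi(a\mid t)$. Here $a$ lists the products $\eta_hm_h$ for the rankers that do not tie the pair, and $t$ lists the weights of those that do. The function $\Phi$ is convex, symmetric within each list, and even in each entry of $t$. Zero entries may be deleted. We write $\Phi(a)$ when $t$ is empty.

**Lemma 1**

*(i) Deleting an entry of $t$ does not increase $\Phi$.*

*(ii) $\Phi(a\mid t)\ge\varphi(0)-\kappa\sum_ia_i$.*

*(iii) If $\ell$ is not a margin loss, there are $c,C>0$ such that*

$$k(v,b):=\Phi(v\mid b)+2\Phi(v,b,-b)\ge c|b|-C(1+|v|).$$

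*Proof* An even convex function of one variable is minimized at $0$, which gives (i). Every partial derivative of $a\mapsto\Phi(a)$ at the origin equals $-\kappa$, so its subgradient there is $(-\kappa,\dots,-\kappa)$. With (i), this gives (ii).

For (iii), suppose first that $k(0,\cdot)$ is constant. Its two summands are even and convex in $b$, so both are constant. A finite convex function that is constant on one line is constant on every parallel line. Hence, in lists of any length, we may set a tied weight to zero, or replace $(a_1,a_2)$ by $(a_1+a_2,0)$, without changing $\Phi$. Then $\ell$ is a margin loss.

So $k(0,b_0)>k(0,0)$ for some $b_0>0$. Any subgradient of $k$ at $(0,b_0)$ has positive second coordinate. The subgradient inequality and evenness in $b$ give the bound. □

**Proof of Theorem 1** (a) Scaling up a separating ensemble shows that $\inf L=\inf\varphi$. A pair with nonpositive margin has loss at least $\varphi(0)>\inf\varphi$. The bound follows.

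(b) We may assume that $\varepsilon<1/2$ is rational. There are $K+3$ rankers, with weights $v,b_1,b_2,u_1,\dots,u_K$. Put $p=(1-4\delta)(1+\varepsilon)/2$ and $q=(1-4\delta)(1-\varepsilon)/2$. The table gives each pair by its margin. A ranker absent from the margin ties the pair.

| Pairs | Margin | Mass of each |
|---|---|---|
| $U$ | $v$ | $p$ |
| $A_i$, $1\le i\le K$ | $u_i-v$ | $q/K$ |
| $Q_0,Q_+,Q_-$ | $v,\ \ v+b_1-b_2,\ \ v-b_1+b_2$ | $\delta$ |
| $Z_s$, $s\in\{\pm1\}^K$ | $b_1+b_2+\langle s,u\rangle$ | $\delta2^{-K}$ |

The weights $v=1$, $u_i=2$, $b_1=b_2=K+1$ separate the sample.

By (A3) there are $v_0,\gamma>0$ with

$$\tfrac{1+\varepsilon}2\varphi(v_0)+\tfrac{1-\varepsilon}2\varphi(-v_0)=\varphi(0)-3\gamma.$$

Let $\theta=\varphi(0)-2\gamma$. Choose a rational $0<\delta\le\varepsilon/8$ so small that $4\delta\varphi(0)\le\gamma$ and the ensemble whose only nonzero weight is $v=v_0$ has loss below $\theta$. By (A2), these choices do not depend on $K$. Neither do the constants below.

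Let $L(\eta)\le\theta$. Then the sum of the losses on the three pairs $Q$, and the mean loss on the pairs $Z_s$, are each at most $\varphi(0)/\delta$. We claim that

$$\|u\|_2\le C_1(1+|v|).\tag{1}$$

Put $b=(b_1+b_2)/2$. By Khintchine's inequality, $\mathbb E_s|\langle s,u\rangle|\ge\|u\|_2/\sqrt3$ for uniform $s$. There are two cases.

- Suppose $\ell$ is not a margin loss. By Lemma 1(i), symmetry and convexity, the losses on the pairs $Q$ sum to at least $k(v,b)$. So $|b|=O(1+|v|)$. By Lemma 1(ii) and nonnegativity, the mean loss on the $Z_s$ is at least
$$\kappa\,\mathbb E_s\max(-2b-\langle s,u\rangle,0)\ge\kappa\big(\tfrac12\mathbb E_s|\langle s,u\rangle|-2|b|\big).$$
This gives (1).
- Suppose $\ell$ is a margin loss that is not nonincreasing. Then $\varphi$ has slopes of both signs, so $\varphi(z)\ge c|z|-C$ for some $c,C>0$. Since $\mathbb E_s|2b+\langle s,u\rangle|\ge\mathbb E_s|\langle s,u\rangle|$, we again get (1).

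If $v<0$, then $U$ is reversed and $R_2\ge p\ge\frac12-\varepsilon$. Otherwise, apply Lemma 1(ii) to $U$ and the $A_i$, and use (1):

$$\varphi(0)-2\gamma\ge L(\eta)\ge\varphi(0)-\gamma-\kappa\big(v+C_1(1+v)/\sqrt K\big).$$

For large $K$, this forces $v\ge v_1:=\gamma/(4\kappa)$. By (1), at most $C_1^2(1+1/v_1)^2$ indices have $u_i\ge v$. For large $K$ this number is at most $\varepsilon K/2$. All the other $A_i$ are reversed, so $R_2\ge q(1-\varepsilon/2)\ge\frac12-\varepsilon$. □

**Proof of Theorem 2** (a) Put $\Delta=\varphi(0)-\inf\varphi>0$ and

$$\varphi_o(\alpha)=\tfrac12(\varphi(-\alpha)-\varphi(\alpha)),\qquad\varphi_e(\alpha)=\tfrac12(\varphi(\alpha)+\varphi(-\alpha))-\varphi(0).$$

Both functions are nondecreasing on $[0,\infty)$, and $\varphi_o\le\varphi_e+\Delta$. Let $\alpha_0=\sup\{\alpha\ge0:\varphi_e(\alpha)=0\}$. On $[-\alpha_0,\alpha_0]$, the function $\varphi$ is affine with slope $-\kappa$. Hence $\kappa\alpha_0\le\Delta$.

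Assume the ordering property, and take rationals $0<r'<r<1$. Compare a ranker that has mean vote $r$ and no ties with one that has mean vote $r'$ and no reversals. Optimizing the weight of the second lowers the loss by $r'\Delta$ in the limit. Letting $r'\uparrow r$ gives

$$\sup_{\alpha\ge0}\,[r\varphi_o(\alpha)-\varphi_e(\alpha)]\ge r\Delta.$$

Fix $\alpha_1>\alpha_0$. For $\alpha\ge\alpha_1$, the bracket is at most $r\Delta-(1-r)\varphi_e(\alpha_1)$, which is negative for small $r$. Therefore $\Delta\le\varphi_o(\alpha_1)$. Letting $\alpha_1\downarrow\alpha_0$ gives $\Delta\le\kappa\alpha_0$. So $\varphi(\alpha_0)=\inf\varphi$, and $\varphi$ is a hinge.

Conversely, under a hinge, a ranker with mean vote $r>0$ has least loss $\varphi(0)-r\Delta$, attained at $\alpha_0$. This gives the ordering property.

(b) If $\ell$ is not a nonincreasing margin loss, use Theorem 1(b). A greedy run has loss below $\theta$ from its first round on.

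Otherwise $\ell$ is a hinge. Take an odd $n\ge5$ and the sample of all vote vectors in $\{\pm1\}^n$ with sum $1$. Equal positive weights separate it. The first round gives some ranker, say the first, its unique optimal weight $\alpha_0$.

Now give another ranker a weight $\beta\ne0$. The loss from pairs with $m_1=1$ rises by at least $\kappa|\beta|(n+1)/(4n)$. The loss from the other pairs falls by at most $\kappa|\beta|/n$. So every change of one weight increases the loss. The run stays at rank loss $\frac12-\frac1{2n}$, and we take $n$ large. □

## B Proofs for Section 4

**Lemma 2** *A cautious step $\alpha$ lowers $E_1$ by at least $|G|\min(|\alpha|,1)/3$.*

*Proof* By symmetry, let $G>0$. The decrease is $(1-e^{-\alpha})(W^+-W^-e^\alpha)$. Since $0\le\alpha\le\alpha^*$,

$$(1+e^{-\alpha})(W^+-W^-e^\alpha)=G+W^+e^{-\alpha}-W^-e^\alpha\ge G.$$

So the decrease is at least $G\tanh(\alpha/2)\ge G\min(\alpha,1)/3$. □

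In particular, $H\le E_1\le1$ throughout a cautious run, and every score lies between $|G|\psi(|G|)$ and $|G|$.

**Proof of Theorem 3(a)** Suppose that $E_1(\eta_t)\ge E_1(\eta^*)+\varepsilon$ for all $t$, for some ensemble $\eta^*$ and some $\varepsilon>0$. The Rb-C step has $|\alpha|\ge|G|$ and multiplies $E_1$ by at most $1/\cosh\alpha$, so here it has $|\alpha|\le\ln(2/\varepsilon)$. It therefore suffices to treat steps with $\nu|G|\le|\alpha|\le A$, where $A\ge1$.

Put $B_t=1+\|\eta^*\|_1+\sum_{i\le t}|\alpha_i|$ and $f(y)=(\varepsilon/y)\psi(\varepsilon/y)$. By convexity, some ranker has $|G|\ge\varepsilon/B_{t-1}$ in round $t$. The selected ranker therefore has $|G|\ge f(B_{t-1})$. So $|\alpha_t|\ge\nu f(B_{t-1})$, which forces $B_t\to\infty$. Since $f$ is decreasing, Lemma 2 gives

$$3A\ge\sum_tf(B_{t-1})(B_t-B_{t-1})\ge\int_{B_0}^\infty f(y)\,dy=\varepsilon\int_0^{\varepsilon/B_0}\frac{\psi(x)}x\,dx=\infty,$$

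a contradiction. □

### B.1 The instance

Assume that the integral is finite and that $\varepsilon<1/2$. Fix $c=\psi(1/400)/4$, an odd integer $\Lambda>4/c$, and an integer $a$ with $e^{-a}\le\varepsilon/2$. The instance depends on a large integer $J$. Every $o(1)$ below is as $J\to\infty$, uniformly over stages, rounds and runs.

Put $\chi(n)=\psi(n^{-1/4})+n^{-1/4}$. For $j\ge1$, let $n_j=\Lambda^{J+j}$ and $\chi_j=\chi(n_j/\Lambda)$. By the integral test,

$$\rho:=\Big(\sum_{j\ge1}\chi_j\Big)^{1/2}=o(1).$$

Choose an odd $n_0\ge n_1^2$ with $\chi(n_0)\le\chi_1/n_1$. Let $r_0=n_0$, and let $r_j=\Lambda^2$ for $j\ge1$. Let $M_0=2a$ and $M_{j+1}=r_jM_j$. For $j\ge1$, put

$$b_j=\frac{\chi_j}{\rho\,n_jM_j},\qquad\omega_j=b_j^{\Lambda^2+1},\qquad\lambda_j=\ln(1/b_j).$$

For $j\ge1$ we have $M_j\ge n_j^2$, $\lambda_j\le2\ln M_j$ and $b_{j+1}\le b_j/\Lambda^3$. The definitions also give

$$\sum_{j\ge1}n_jM_jb_j=\rho,\qquad\sum_{j\ge1}\frac{n_j\lambda_j}{M_j}=o(1),\qquad\frac{\chi(n_j)}{n_jM_jb_{j+1}}\le\rho\Lambda^3\quad(j\ge0).\tag{2}$$

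**Rankers.** There is a *decoy*, with weight $v$. For each $j\ge0$, *stage* $j$ has $n_j$ groups of rankers. A group has one ranker if $j=0$ and $M_j$ rankers otherwise. The *level* $y_{j,i}$ of group $i$ is its total weight, plus $M_0$ when $j=0$. Define

$$X_0=M_0-v,\qquad X_{j+1}=\sum_{i\le r_j}y_{j,i}.$$

**Pairs.** All votes not listed are $0$.

- On one pair $U$, of mass $p$, the decoy votes $+1$.
- *Wedge* $j$ has one pair for each $s\in\{\pm1\}^{n_j}$ with $\sum_is_i=-1$. Every ranker in group $i$ of stage $j$ votes $s_i$. If $j=0$, the decoy votes $-1$. If $j\ge1$, the rankers in the first $r_{j-1}$ groups of stage $j-1$ vote $+1$. The pairs of a wedge have equal masses, which total $q$ for $j=0$, $\omega_1e^{-M_1}$ for $j=1$, and $\omega_j$ for $j\ge2$.
- Each ranker of stage $j\ge1$ has a *bait* pair, of mass $b_j$, on which it votes $+1$.
- Each group of stage $j\ge1$ has a *floor* pair, of mass $b_j$, on which all its rankers vote $+1$.

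Call every pair other than $U$ and those of wedge $0$ *auxiliary*. By (2), the auxiliary pairs have total mass $o(1)$. Divide the remaining mass in the ratio $p:q=(1+\varepsilon):(1-\varepsilon)$. With $\omega_0=q$, the weight of wedge $j$ is

$$w_j=\omega_j\,\mathbb E_s\,e^{-X_j-\langle s,y_j\rangle},\tag{3}$$

where $s$ is uniform over the wedge.

Give the decoy weight $a$, each ranker of stage $0$ weight $-2a$, and all others weight $0$. Then $U$ and wedge $0$ have margin $a$, and $w_1=\omega_1$. This ensemble has $E_1\le e^{-a}+o(1)\le\varepsilon$.

### B.2 Four properties of a cautious run

Fix a cautious $\psi$-run. At any time only finitely many stages have been used. Scores in distant stages are positive and tend to $0$, so the maximum score is positive and attained.

Let $T_0=0$. For $j\ge1$, let $T_j$ be the first time at which every score is below $cb_j$, or $\infty$ if there is no such time. The sequence $T_j$ is nondecreasing and tends to infinity. Each of the first $T_j$ rounds selects a score of at least $cb_j$.

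**Lemma 3** *At all times and for $j\ge1$, we have $-\lambda_j\le y_{j,i}\le X_j+\ln(2/\omega_j)$. Consequently $X_1/M_1\ge X_j/M_j-o(1)$.*

*Proof* The floor pair has weight at most $1$, which gives the lower bound. At least half the pairs of wedge $j$ have $s_i=-1$, and on those pairs every other coordinate of $s$ has mean $0$. Jensen's inequality gives $1\ge w_j\ge\frac12\omega_je^{-X_j+y_{j,i}}$, which is the upper bound. Thus $X_{j+1}/M_{j+1}\le X_j/M_j+O(\lambda_j/M_j)$. Sum these inequalities using (2). □

**Lemma 4** *For $j\ge1$, up to and including time $T_j$, no stage after $j$ has been used and $w_{j+1}\le b_{j+1}$.*

*Proof* Suppose the stages after $j$ are unused. For $i>j$, Lemma 3 gives $X_i\ge-\Lambda^2\lambda_i$, so $w_i\le b_i$ by (3). A ranker of stage $i$ votes on one bait, one floor and at most two wedges. Its score is at most $H\le4b_i<cb_j$, so it is not selected in any of the first $T_j$ rounds. □

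The next two lemmas use Newton's inequalities (Hardy et al. 1952). Let $S_k$ be the $k$th elementary symmetric polynomial of $N$ positive numbers, and let $\bar S_k=S_k/\binom Nk$. Then $\bar S_{k+1}/\bar S_k$ is nonincreasing in $k$. In particular, $S_{k-1}S_{k+1}\le S_k^2$.

These apply because, by (3), the weight of pair $s$ in wedge $j$ is proportional to $\prod_{i:s_i=-1}e^{2y_{j,i}}$.

**Lemma 5** *Let $j\ge1$. If $T_j$ is finite and $X_j\ge M_j/2$ at that time, then at that time*

$$\min_iy_{j,i}\ge\min(M_j,\ X_j-2n_j).$$

*Proof* Drop the index $j$. Let group $i$ have the lowest level and group $k$ the highest. We may assume $y_i<M$. Since all scores are below $cb$,

$$\text{no ranker has both }|G|\ge b/4\text{ and }|G|/H\ge1/400.\tag{4}$$

Let $\pi$ be the normalized weight on the wedge, and put $\pi_l=\pi(s_l=-1)$. Exchanging two coordinates of $s$ shows that the $\pi_l$ are ordered like the levels. They sum to $(n+1)/2$, so $\pi_i\le(n+1)/(2n)$. A ranker in group $l$ has

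$$G=w(1-2\pi_l)+\beta,\qquad H=w+\beta,$$

where $\beta$ is the weight of its bait and floor, plus that of the next wedge if it votes there.

Group $i$ contains a ranker of weight below $1$. For this ranker, $\beta\ge b/e$ and $G\ge\beta-w/n$. If $w\le100b$, then for large $J$ we get $G\ge0.9\beta$ and $H\le273\beta$, contrary to (4). So $w>100b$. Then (4) also gives $\pi_i>1/3$.

If $y_k<0$, all levels lie in $[-\lambda,0]$, and $w\le\omega e^{-M/2+n\lambda}\le b$ by (2). This is a contradiction, so $y_k\ge0$. Group $k$ therefore contains a ranker of nonnegative weight. By Lemma 4 it has $\beta\le3b$, and (4) gives $\pi_k<2/3$.

Suppose $i\ne k$. Newton's inequalities for the other $n-2$ variables show that the events $s_i=-1$ and $s_k=-1$ are negatively correlated under $\pi$. Hence

$$1\ge\pi(s_i=1,s_k=-1)=e^{2(y_k-y_i)}\pi(s_i=-1,s_k=1)\ge e^{2(y_k-y_i)}/9.$$

So in all cases $y_k-y_i<2$, and $\langle s,y\rangle\ge-y_i-2n$ for every $s$ in the wedge. Since $w>\omega$, equation (3) gives $y_i\ge X-2n$. □

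The last lemma shows that lowering a stage costs a substantial decrease in the loss. For $j\ge0$, put $\delta_j=n_j^{-1/2}$ and define the soft minimum

$$V_j=-\delta_j\ln\Big(\frac1{n_j}\sum_ie^{-y_{j,i}/\delta_j}\Big).$$

It lies between $\min_iy_{j,i}$ and $\min_iy_{j,i}+1$, and it is at most the mean level.

**Lemma 6** *A cautious step on a ranker of score at least $\sigma>0$ lowers $V_j$ by at most $6\chi(n_j)/(n_j\sigma)$ times the decrease in $E_1$.*

*Proof* Only a negative step in stage $j$ can lower $V_j$. Let it be in group $i$. Drop the index $j$ and write $n=2d+1$. Let $V'$ be the soft minimum of the other $2d$ levels, with the same $\delta$. Let $S_k$ refer to the numbers $e^{2y_l}$ with $l\ne i$.

The ranker votes $-1$ only in wedge $j$, so

$$W^-/W^+\le e^{2y_i}S_d/S_{d+1}.$$

The ratio $\bar S_{2d}/\bar S_{2d-1}$ is the harmonic mean of the numbers $e^{2y_l}$. As $1/\delta\ge2$, the power mean inequality shows that it is at least $e^{2V'}$. Newton's inequalities then give $S_{d+1}/S_d\ge\frac d{d+1}e^{2V'}$. Therefore

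$$A:=|\alpha^*|\le y_i-V'+\frac1{2d}.$$

After $y_i$ has been lowered by $u\in[0,A]$, we have, for large $J$,

$$\frac{\partial V}{\partial y_i}\le\frac{e^{-(y_i-u-V')/\delta}}{n-1}\le\frac2n\,e^{-(A-u)/\delta}.$$

On $[0,A]$, the function $e^{-(A-u)/\delta}$ is increasing, is at most $1$, and has integral at most $\delta$. Put $x=|G|/H=\tanh A\le\min(A,1)$. The decrease in $V$ is at most

$$\frac2n\min\Big(|\alpha|,\ \delta,\ \frac{|\alpha|\delta}A\Big)\le\frac2n\min(|\alpha|,1)\min(1,\delta/x).$$

By Lemma 2, the decrease in $E_1$ is at least $\sigma\min(|\alpha|,1)/(3\psi(x))$. Finally, $\psi(x)\min(1,\delta/x)\le\chi(n)$, as one sees by separating the cases $x\le n^{-1/4}$ and $x>n^{-1/4}$. □

### B.3 Completing the proofs

**Proof of Theorem 3(b)** Put

$$D_t=1-E_1(\eta_t),\qquad\zeta=6\rho\Lambda^3/c,\qquad\theta_j=\sum_{i=1}^j\frac{2n_i+1}{M_i}.$$

Both $\zeta$ and $\theta_j$ are $o(1)$. We claim that for $j\ge0$ and every finite $t\in[T_j,T_{j+1}]$,

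$$X_{j+1}/M_{j+1}\ge1-\zeta D_t-\theta_j.\tag{5}$$

By Lemma 6 and (2), each round up to $T_{j+1}$ lowers $V_j/M_j$ by at most $\zeta$ times the decrease in $E_1$. For $j=0$, the claim follows because $V_0$ starts at $M_0$ and $X_1\ge n_0V_0$.

For $j\ge1$, the claim for $j-1$ and Lemma 5 show that at time $T_j$,

$$V_j/M_j\ge1-\zeta D_{T_j}-\theta_{j-1}-2n_j/M_j.$$

Since $X_{j+1}\ge r_j(V_j-1)$, we obtain (5).

By (5) and Lemma 3, $X_1/M_1\ge1-o(1)$ at all times. As $M_0$ is fixed, the mean weight of the rankers of stage $0$ is at least $-o(1)$. Let $\tau$ be their contribution to the margin of a uniformly random pair of wedge $0$. Each $s_i$ has mean $-1/n_0$, so

$$\mathbb E\tau\le o(1),\qquad\mathbb Ee^{-\tau}\ge1-o(1).\tag{6}$$

It follows that, for large $J$,

$$E_1\ge pe^{-v}+qe^v\,\mathbb Ee^{-\tau}\ge2\sqrt{pq\,\mathbb Ee^{-\tau}}\ge\sqrt{1-\varepsilon^2}-o(1)\ge1-\varepsilon.\tag{7}$$

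It remains to bound the rank loss. Until stage $0$ is used, $U$ and wedge $0$ have margins $v$ and $-v$, so $R_2\ge q$. During this period the auxiliary weight does not increase. Indeed, the decoy affects only $U$ and wedge $0$, and the later stages affect only auxiliary pairs.

When a ranker of stage $0$ is first selected, it therefore has $|G|\le1/n_0+w_1=o(1)$. The decoy's score is then $o(1)$, so its $|G|$ is also $o(1)$. For the decoy, $W^+W^-=pq$ and $H=\sqrt{4pq+G^2}$. Hence

$$E_1\le2\sqrt{pq}+o(1)$$

at that time and ever after.

Combining this with (6) and (7) gives $\mathbb Ee^{-\tau}=1+o(1)$ and $v=\frac12\ln(p/q)+o(1)\ge\varepsilon-o(1)$. It also gives $\mathbb E(e^{-\tau}-1+\tau)=o(1)$. The integrand is nonnegative and is bounded away from zero for $\tau\ge\varepsilon/2$. So the margin $\tau-v$ is negative on all but an $o(1)$ fraction of wedge $0$.

In both periods, $R_2\ge q-o(1)\ge\frac12-\varepsilon$ for large $J$. □

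**Proof of Corollary 1** Fix $J$ as above. Delete the stages after $k$, together with their wedges, baits and floors. Move the deleted mass to a pair that every ranker ties. The good ensemble remains, with norm $B=a+2an_0$.

The preceding proof applies up to time $T_k$. If $T_k$ is finite, Lemma 5 shows that every group of stage $k$ has positive level at that time. So $T_k\ge n_k\ge\Lambda^k$. The number of rankers is $N=O(\Lambda^{3k})$. □
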